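# How Many Lags Does the Martingale Difference Divergence Matrix Need? Sharp Bounds for m-Dependent Binary Time Series

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dimension reduction by the martingale difference divergence matrix (MDDM) discards the linear combinations of a time series that $k$ lags cannot predict. We determine how much predictable variance can be lost in this way for stationary $m$-dependent series with values in $\{-1,1\}^p$. The joint MDDM can discard a perfectly predictable fair sign if and only if $k<m(p-1)$. For $p\ge3$, the pairwise MDDM can do so at every $k$. We bound the loss of the joint MDDM by an explicit function of $mp/(k+m+1)$, and construct series that attain the bound asymptotically as $p\to\infty$, uniformly in $k$ and $m$. The construction also limits every other procedure. For $p\ge6$ and sample size $n$, the minimax loss, with a penalty for retaining too many factors, has order $\min(1,mp^2/\log n)$. A thresholded joint MDDM with a growing lag attains this rate. For bounded $m$-dependent signals in Gaussian noise of fixed variance, the number of lags needed also has order $mp$ when $p$ is large.

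## 1. Introduction

A reduction of a multivariate time series is safe for forecasting only if the discarded part is unpredictable. Lam and Yao (2012) discard linear combinations that are uncorrelated with the past. Lee and Shao (2018) ask for conditional mean independence of the past, which protects nonlinear forecasts as well. They locate such combinations through the null space of a cumulative MDDM, a matrix version of the divergence of Shao and Zhang (2014). For a fixed number $k$ of lags, they prove root-$n$ convergence of its leading eigenvectors. Under $m$-dependence they also obtain the rate $1/n$ for its zero eigenvalues.

The goal concerns the entire past, but the matrix uses only $k$ lags. Lee and Shao leave open how $k$ should be chosen, how the choice affects the reduction, and whether the lags should enter jointly or one at a time. Under $m$-dependence one might expect $k=m$ to suffice, since the present is independent of everything more than $m$ steps back. This is correct for autocovariances. For conditional means it fails even when $m=1$.

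This article measures the failure for stationary $m$-dependent series in $\{-1,1\}^p$, such as the directions of change of $p$ variables. These series satisfy the strongest moment and dependence condition of Lee and Shao. There are two main results.

1. As $p\to\infty$, the joint MDDM needs $(1+o(1))mp/\psi(\epsilon)$ lags to guarantee a loss of at most a fixed $\epsilon\in(0,1)$, where $\psi$ is the entropy function in (2). To guarantee that no perfectly predictable fair sign is discarded, it needs exactly $m(p-1)$ lags.
2. For $p\ge6$, the minimax risk of dimension reduction has order $\min(1,mp^2/\log n)$, where the risk counts lost predictable variance and superfluous factors. The joint MDDM attains this rate, so no procedure improves on it by more than a constant factor.

The closest earlier work is that of Sharan, Kakade, Liang, and Valiant (2018) on prediction from short windows. Their argument gives the order of our upper bound on the loss at lag $k$. Their lower bounds concern hidden Markov models and hold up to constants, and those on sample size rely on computational hardness assumptions. Our contribution is a construction that is exactly $m$-dependent, attains the sharp constant, and yields an unconditional bound on the sample size.

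Section 2 recalls the MDDM and defines the loss. Section 3 treats the population problem and presents the construction. Section 4 gives the minimax rate and discusses related work, and Section 5 concludes. Proofs are in the Appendix.

Throughout, $\log$ has base 2 and $\ln$ has base $e$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$, the spectral norm is $\|\cdot\|_2$, and $\mathbf e_i$ is the $i$th coordinate vector. Bits are elements of $\mathbb F_2$ and are added modulo 2. The letter $C$ denotes universal constants.

## 2. Review of the Cumulative MDDM

For square integrable random vectors $V$ and $U$, with an independent copy $(V',U')$, let
$$
\mathrm{MDDM}(V|U)=-E\big[(V-EV)(V'-EV)^T|U-U'|\big].
$$
This matrix is positive semidefinite. Its null space consists of the $\alpha$ for which $E(\alpha^TV|U)$ is almost surely constant (Lee and Shao 2018, Lemma 1 and Theorem 1). For a stationary series, the pairwise and joint cumulative matrices are
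$$
\Gamma_k^{(1)}=\sum_{j=1}^k\mathrm{MDDM}(Y_t|Y_{t-j}),\qquad
\Gamma_k^{(2)}=\mathrm{MDDM}(Y_t|U_t),
$$
where $U_t$ stacks $Y_{t-1},\dots,Y_{t-k}$. The sample matrix $\hat\Gamma_k^{(2)}$ is the MDDM of the empirical distribution of $(Y_t,U_t)$, $k<t\le n$.

Let $\mathcal F_t=\sigma(Y_t,Y_{t-1},\dots)$ and
$$
v(\alpha)=\operatorname{var}\{E(\alpha^TY_0|\mathcal F_{-1})\}.
$$
This is the increase in mean squared error when the optimal forecast of $\alpha^TY_0$ is replaced by its mean. The rank $s$ of the quadratic form $v$ is the number of factors in Lee and Shao's factor model with martingale difference error.

**Definition 1.** The loss from discarding a subspace $N\subset\mathbb R^p$ is
$$
\ell(N)=\max\{v(\alpha):\alpha\in N,\ |\alpha|_1\le1\}.
$$

For $m,p\ge1$, let $\mathcal P(m,p)$ be the class of strictly stationary series in $\{-1,1\}^p$ for which $(Y_t)_{t\le0}$ and $(Y_t)_{t>m}$ are independent. On this class $0\le\ell\le1$. The value 1 means that a discarded combination is a fair sign determined by the past. For $k\ge1$, the worst loss of the joint MDDM is
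$$
\Delta(k,m,p)=\sup_{\mathcal P(m,p)}\ell\big(\ker\Gamma_k^{(2)}\big). \tag{1}
$$

## 3. Prediction Loss at a Finite Lag

### 3.1. A Sharp Bound

We begin with a bilinear moving average.

**Example 1.** Let $p\ge2$. Let $\xi_{t,i}$, $1\le i<p$, be independent fair signs, and put $\xi_{t,0}=\xi_{t,p}=1$. Define
$$
Y_{t,i}=\xi_{t,i-1}\,\xi_{t-m,i},\qquad i=1,\dots,p.
$$
The series belongs to $\mathcal P(m,p)$, and telescoping gives
$$
Y_{t,1}=\prod_{i=2}^pY_{t-(i-1)m,\,i}.
$$
Thus the first coordinate is determined by the past. Each other coordinate has a fresh sign as a factor, so $s=1$.

The diagonals $(Y_{t-(i-1)m,i})_{i=1}^p$, $t\in\mathbb Z$, use disjoint sets of random signs. Each diagonal is uniform on the sign vectors with product 1, so any $p-1$ of its entries are independent. Observations at a set of times are therefore independent unless the set contains a full progression $t,t-m,\dots,t-(p-1)m$. Hence $\Gamma_k^{(2)}=0$ for $k<m(p-1)$. If $p\ge3$, then $\Gamma_k^{(1)}=0$ for every $k$.

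To describe larger lags, let $\psi(x)$ be one minus the entropy of a sign with mean $\sqrt x$:
$$
\psi(x)=\frac{1+\sqrt x}{2}\log(1+\sqrt x)+\frac{1-\sqrt x}{2}\log(1-\sqrt x)
=\frac1{\ln2}\sum_{j\ge1}\frac{x^j}{2j(2j-1)}. \tag{2}
$$
This is an increasing convex bijection of $[0,1]$. Put $\Psi(c)=\psi^{-1}(\min(c,1))$. Then $\Psi(c)\le(2\ln2)c$, and $\Psi(c)/c\to2\ln2$ as $c\to0$.

**Theorem 1.** For all $k,m,p\ge1$:

(i) $\Delta(k,m,p)\le\Psi\big(mp/(k+m+1)\big)$.

(ii) $\Delta(k,m,p)=1$ if and only if $k<m(p-1)$.

(iii) The bound in (i) is asymptotically exact, uniformly in $k$ and $m$:
$$
\lim_{p\to\infty}\ \inf_{k,m\ge1}\ \frac{\Delta(k,m,p)}{\Psi\big(mp/(k+m+1)\big)}=1.
$$

The lower bounds in (ii) and (iii) are given by series in which every $k+1$ consecutive observations are independent.

The last assertion shows that changing the distance in the MDDM cannot help. No functional of the law of $(Y_t,\dots,Y_{t-k})$ distinguishes these series from iid ones.

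**Remark 1.** Lee and Shao assume that their matrix has a positive eigenvalue. To meet this assumption in Example 1, append the sign of an independent Gaussian MA(1) series. The vanishing matrices then acquire rank one and still miss the perfectly predictable factor.

**Remark 2.** Boundedness and $m$-dependence alone give no useful bound. Take Example 1 with $m=1$ and $p=k+2$. For $0<\epsilon<1/2$, the scalar
$$
(1-\epsilon)Y_{t,1}+\epsilon\sum_{i=2}^p2^{1-i}Y_{t,i}
$$
lies in $[-1,1]$ and determines $Y_t$. It is 1-dependent, its joint MDDM at lag $k$ is zero, and its predictable variance is $(1-\epsilon)^2$. The information carried by one observation must therefore be limited, as it is by discreteness or by noise.

### 3.2. A Construction by Masking

Part (iii) requires $m$-dependent series that stay hidden for arbitrarily many lags in a given dimension. The idea is that the series occasionally announces a compressed description of its own future. Each announcement is encrypted by a sum of masks, spread over a long stretch of earlier observations. The entire past reveals the announcement, whereas losing one mask destroys it.

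Fix positive integers $T\le\rho\le K$, positive integers $J,L$, and an integer $G\ge0$. Take the following mutually independent iid sequences, indexed by $t\in\mathbb Z$:

- *clocks* $c_t$, each consisting of one or two possibly biased bits;
- *keys* $g_t$, uniform on $\mathbb F_2^G$;
- *masks* $a_t=(a_t(1),\dots,a_t(\rho-1+L))$, with independent entries uniform on $\mathbb F_2^{1+J}$;
- unobserved variables $x_t$ and $\eta_t$, uniform on $\mathbb F_2$ and $\mathbb F_2^J$.

Call a residue class modulo $m$ a *lane*. A time $t$ is a *tick* if $(c_{t-m},c_{t-2m},\dots,c_{t-\rho m})$ lies in a specified set. We require that ticks have probability $\kappa>0$, and that two ticks in one lane are at least $Tm$ apart.

Each time $u$ *serves* an ordered list of later times in its lane. The list consists of $u+m,\dots,u+(\rho-1)m$, followed by the first $L$ ticks among $u+\rho m,u+(\rho+1)m,\dots$. The $i$th time on the list receives the mask $a_u(i)$. Two facts follow from the definition.

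**(S1)** Whether $u$ serves $t$, and in which position, is determined by $c_u,\dots,c_{t-1}$.

**(S2)** If $u$ serves $t$, so does every time of that lane strictly between $u$ and $t$.

Let $\pi_t$ be the sum of all masks received by $t$. The sum is almost surely finite, because infinitely many ticks precede $t$ in its lane.

Call $t$ *deep* if $t-Km$ serves $t$. Equivalently, $t$ is a tick and there are fewer than $L$ ticks among $t-m,\dots,t-(K-\rho)m$. Let $\lambda$ be the probability that a given time is deep.

Finally, fix an encoder $Q:\mathbb F_2^T\to\mathbb F_2^J$, a decoder $Q^*:\mathbb F_2^J\to\mathbb F_2^T$, and a function $\phi:(\mathbb F_2^G)^{Km}\to\mathbb F_2^J$. The accuracy of the code is
$$
\delta=\frac1T\sum_{j=1}^TE(-1)^{w_j+Q^*(Q(w))_j},\qquad w\text{ uniform on }\mathbb F_2^T.
$$
Define
$$
A_t=\begin{cases}Q(x_{t+m},x_{t+2m},\dots,x_{t+Tm})+\phi(g_{t-1},g_{t-2},\dots,g_{t-Km}),&t\text{ deep},\\ \eta_t,&\text{otherwise},\end{cases}
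$$
and
$$
Z_t=\pi_t+(x_t,A_t). \tag{3}
$$
The observation $Y_t$ lists the bits of $(Z_t,c_t,g_t,a_t)$, with each bit $b$ recorded as $(-1)^b$. Its dimension is $(J+1)(\rho+L)+G$ plus the number of clock bits.

**Lemma 1.** The series $Y_t$ has the following properties.

(a) It is strictly stationary and $m$-dependent.

(b) Any $Km$ consecutive observations are independent.

(c) $v(\mathbf e_1)\ge\lambda T\delta^2$.

Theorem 1(iii) follows by taking a nearly optimal lossy code and making nearly every tick deep. The function $\phi$ is used only in Section 4.

### 3.3. State Space Models

The order $mp$ persists for series with smooth densities. Consider a state space model of the kind in Example 1 of Lee and Shao (2018),
$$
Y_t=X_t+\sigma\zeta_t. \tag{4}
$$
Here $X_t\in[-1,1]^p$ is strictly stationary and $m$-dependent, and $\zeta_t$ is an independent iid $N(0,I_p)$ sequence. Define $\Delta_\sigma(k,m,p)$ as in (1), with the supremum taken over (4).

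**Proposition 1.** Fix $\sigma>0$. For all $k,m,p\ge1$,
$$
\Delta_\sigma(k,m,p)\le(1+\sigma^2)\ln(1+\sigma^{-2})\,\frac{mp}{k+m+1}.
$$
Conversely, there is $b=b(\sigma)>0$ such that $\Delta_\sigma(k,m,p)\to1$ as $p\to\infty$, uniformly over $m\ge1$ and $k\le bmp$.

## 4. Minimax Dimension Reduction

### 4.1. The Optimal Rate

A general procedure need not choose a lag. It is any rule that maps $Y_1,\dots,Y_n$ to a subspace $\hat N$ to be discarded, and so retains $\hat s=p-\dim\hat N$ factors. Since discarding nothing has zero loss, we also charge for retaining more than $s$ factors:
$$
R_n(m,p)=\inf_{\hat N}\ \sup_{\mathcal P(m,p)}\big\{E\,\ell(\hat N)+P(\hat s>s)\big\}.
$$

**Theorem 2.** For all $m\ge1$, $p\ge6$ and $n\ge2$,
$$
2^{-14}\min\Big(1,\frac{mp^2}{\log n}\Big)\le R_n(m,p)\le C\min\Big(1,\frac{mp^2}{\log n}\Big).
$$
The lower bound holds even on the subclass with $s=1$.

The upper bound is attained as follows. Take $k=\lfloor(\log n)/(8p)\rfloor$, and let $\hat N$ be the span of the eigenvectors of $\hat\Gamma_k^{(2)}$ with eigenvalue at most $n^{-1/4}$. If $k=0$, take $\hat N=\mathbb R^p$.

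This procedure uses neither $m$ nor $s$. For small $\epsilon$, the theorem says that risk $\epsilon$ requires $2^{\Theta(mp^2/\epsilon)}$ observations. In particular, the rate is $1/\log n$ for 1-dependent binary series in dimension six.

There is no conflict with the root-$n$ rate of Lee and Shao, which concerns the matrix at a fixed lag under a fixed law. Theorem 2 shows that no choice of lag turns it into a uniform polynomial guarantee on the predictable variance that is discarded.

### 4.2. Related Work and Practical Issues

It is known in martingale difference testing that pairwise conditions do not imply the joint one; see Escanciano and Velasco (2006). Stationary sequences with independent small subfamilies are also known, for example those of Bradley and Pruss (2009). Our question is how much such sequences can hide when both the dependence range and the alphabet are fixed.

Sharan et al. (2018) show that a window of length $k$ has Kullback–Leibler prediction loss at most $I/k$, where $I$ is the mutual information between past and future. Related bounds go back to Birch (1962). In our class $I\le mp$, which gives the order in Theorem 1(i).

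For hidden Markov models with bounded state and observation spaces, Han, Jiang, and Wu (2024) show that the $1/\log n$ rate from Markov approximation is far from optimal. The minimax prediction risk there has order $(\log n)/n$. By contrast, under $m$-dependence the logarithmic rate cannot be improved even for the task of finding the predictable directions.

Several tools come from information theory. The diagonals in Example 1 and the periodic gaps in Lemma 2 below parallel the constructions and converse arguments for burst erasure codes (Martinian and Sundberg 2004). The masks are one-time pads (Shannon 1949), split into additive shares. The argument that a random rule cannot be detected until a context repeats appears for Markov sources in Gagie (2010). The new step is the schedule in Section 3.2, which preserves exact $m$-dependence while using almost all the available entropy.

These results bear on the choice between the two cumulative matrices. Their performance is similar in the simulations of Lee and Shao. Over $\mathcal P(m,p)$ with $p\ge3$, however, only the joint matrix has a worst-case loss that tends to zero with $k$. Nor can single-lag diagnostics reliably select $k$, since all of them vanish in Example 1.

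## 5. Summary and Conclusion

For binary $m$-dependent series, the number of lags needed by the joint MDDM is proportional to $mp$. We found the exact threshold for total loss, and the whole loss curve as $p\to\infty$. For $p\ge6$, a joint MDDM with a logarithmically growing lag is minimax optimal up to a constant.

These are worst-case statements, and the constants in Theorem 2 are not sharp. The exact minimax constant remains open, as does the exact loss curve for model (4).

## Appendix: Proofs

### A.1. Proof of Theorem 1(i) and (ii)

**Lemma 2.** Let the series belong to $\mathcal P(m,p)$, and let $|\alpha|_1\le1$. Put $V=\alpha^TY_0$, $M=E(V|\mathcal F_{-1})$ and $M_k=E(V|U_0)$. Then
$$
E(M-M_k)^2\le\Psi\big(mp/(k+m+1)\big).
$$

*Proof.* The conditional entropies $h_j=H(Y_0|Y_{-1},\dots,Y_{-j})$ are at most $p$. They decrease to the entropy rate $h=H(Y_0|\mathcal F_{-1})$. A block of $k+1$ observations has entropy $h_0+\dots+h_k\ge(k+1)h_k$.

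Any $N(k+m+1)$ consecutive observations contain $N$ such blocks separated by gaps of length $m$. These blocks are independent. Letting $N\to\infty$ gives $(k+m+1)h\ge(k+1)h_k$, and hence
$$
h_k-h\le\frac{mp}{k+m+1}. \tag{5}
$$

Using independent randomization, draw a sign $B$ whose conditional mean given the series is $V$. By data processing,
$$
h_k-h=I(Y_0;\mathcal F_{-1}|U_0)\ge I(B;\mathcal F_{-1}|U_0)=E\psi(M^2)-E\psi(M_k^2).
$$
Let $w=E\{(M-M_k)^2|U_0\}$. Since $\psi$ is convex and $\psi(0)=0$,
$$
E\{\psi(M^2)|U_0\}\ge\psi(M_k^2+w)\ge\psi(M_k^2)+\psi(w).
$$
A second use of Jensen's inequality gives $h_k-h\ge\psi(Ew)$. Now apply (5). ∎

If $\alpha\in\ker\Gamma_k^{(2)}$, then $M_k$ is constant and $v(\alpha)=E(M-M_k)^2$. This proves (i). If $k\ge m(p-1)$, the bound in (i) is less than 1. Otherwise Example 1 has loss 1. This proves (ii). ∎

### A.2. Proof of Lemma 1

(a) The construction commutes with time shifts, so the series is stationary.

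For $t>m$, let $u(t)$ be the element of $\{1,\dots,m\}$ in the lane of $t$. Let $S$ be the set of $t>m$ that are served by $u(t)$. Let $\mathcal G$ be generated by all underlying variables except $a_1,\dots,a_m$, and let
$$
\mathcal H=\sigma\big((c_j,g_j,\eta_j)_{j\ge1},\ (a_j)_{j>m},\ (x_j)_{j>\rho m}\big)\subset\mathcal G.
$$
By (S1), the set $S$ is $\mathcal H$-measurable.

If $t\in S$, then $Z_t$ is one entry of $a_{u(t)}$ plus a $\mathcal G$-measurable term. The clocks determine which entry is used, and distinct times use distinct entries. Given $\mathcal G$, the variables $Z_t$, $t\in S$, are therefore independent and uniform.

Now let $t>m$ with $t\notin S$. Then $t\ge u(t)+\rho m>\rho m$, so (3) uses only those $x_j$ with $j>\rho m$. By (S2), every time that serves $t$ exceeds $m$. Thus, by (S1), $\mathcal H$ determines both $\pi_t$ and whether $t$ is deep. If $t$ is deep, then $t-Km>m$, so the keys in $A_t$ are also $\mathcal H$-measurable. Hence $\mathcal H$ determines $Z_t$ on the event $\{t\notin S\}$.

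It follows that the conditional law of $(Y_t)_{t>m}$ given $\mathcal G$ is $\mathcal H$-measurable. The past $(Y_t)_{t\le0}$ is a function of $(c_j,g_j,\eta_j,a_j)_{j\le0}$ and $(x_j)_{j\le Tm}$. It is $\mathcal G$-measurable, and it is independent of $\mathcal H$ because $T\le\rho$. So it is independent of $(Y_t)_{t>m}$.

(b) Consider the times $1,\dots,Km$, and condition on all clocks. Each deep time $t$ in this window receives a mask from the time $t-Km\le0$. No other time receives that mask. Given all variables except these selected masks, the deep $Z_t$ are independent and uniform.

The remaining variables $Z_t=\pi_t+(x_t,\eta_t)$ do not involve the selected masks. They are independent and uniform given all clocks, keys and masks. Thus $Z_1,\dots,Z_{Km}$ are iid uniform and independent of $(c_t,g_t,a_t)_{1\le t\le Km}$.

(c) By (S1), $\pi_t$ is $\mathcal F_{t-1}$-measurable. At most one of $t-m,\dots,t-Tm$ is deep, and $\mathcal F_{t-1}$ reveals which one. Suppose $u=t-jm$ is deep. Subtracting $\pi_u$ and the value of $\phi$ in (3) then reveals $q=Q(x_{u+m},\dots,x_{u+Tm})$. In that case set
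$$
W=(-1)^{\pi_{t,1}+Q^*(q)_j},
$$
where $\pi_{t,1}$ is the first bit of $\pi_t$. If none of these times is deep, set $W=0$.

The variable $W$ is $\mathcal F_{t-1}$-measurable, and $EW^2=\lambda T$. Since the $x_j$ are independent of the clocks, $E(Y_{t,1}W)=\lambda T\delta$. Also $EY_{t,1}=0$. The Cauchy–Schwarz inequality gives $v(\mathbf e_1)\ge\lambda T\delta^2$. ∎

### A.3. Proof of Theorem 1(iii)

We use two classical results.

*Rate distortion theorem for fair bits* (Cover and Thomas 2006, chap. 10). Let $0\le D<1/2$, $R>\psi((1-2D)^2)$ and $D'>D$. For all large $T$, a string of $T$ fair bits can be encoded in at most $RT$ bits and reconstructed with an expected fraction of errors at most $D'$.

*Rokhlin's lemma* (Halmos 1956). For the shift on two-sided fair coin tossing, and for any $T\ge1$ and $\epsilon>0$, there is an event of probability greater than $(1-\epsilon)/T$ whose $T$ consecutive shifts are disjoint.

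Put $K=\lceil(k+1)/m\rceil$. If $K\le p-1$, then $k<m(p-1)$, and the ratio in (iii) equals 1 by (i) and (ii). Suppose then that $K\ge p$, and let $c=p/K\le1$. Since $Km<k+m+1$, we have $c>mp/(k+m+1)$.

Fix $\epsilon\in(0,1)$. We show that $\Delta(k,m,p)\ge(1-\epsilon)^6\Psi(c)$ whenever $p$ exceeds a number depending only on $\epsilon$.

*Step 1: the code.* The function $\Psi(\theta)/\theta$ extends to a positive continuous function on $[0,1]$. Hence there is a finite set $\Theta\subset(0,1]$, depending only on $\epsilon$, such that for every $c\in(0,1]$ some $\theta\in\Theta$ satisfies
$$
\theta\ge c,\qquad \Psi(\theta)/\theta\ge(1-\epsilon)\Psi(c)/c. \tag{6}
$$
For each $\theta\in\Theta$, apply the rate distortion theorem with $(1-2D)^2=\Psi(\theta)$ and fix a code with
$$
J+1\le\frac{\theta T}{1-\epsilon},\qquad\delta^2\ge(1-\epsilon)\Psi(\theta). \tag{7}
$$

*Step 2: the ticks.* Approximate the event in Rokhlin's lemma by an event depending on finitely many coordinates. Remove from the approximation its intersections with its next $T-1$ shifts. The resulting event has $T$ disjoint consecutive shifts. If the approximation is close enough, its probability is still at least $(1-\epsilon)/T$.

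After a shift, this event defines a tick rule based on $\rho\ge T$ preceding fair clock bits in the lane. Fix one such rule for each $\theta\in\Theta$. Add an independent biased bit to the clock, and require also that this bit equal 1 at time $t-m$. Varying its bias gives any tick probability in $(0,(1-\epsilon)/T]$. We take
$$
\kappa=\frac{(1-\epsilon)^3c}{\theta T}.
$$
The numbers $T,J,\rho$ are bounded in terms of $\epsilon$ alone.

*Step 3: the masks.* Let $L=\lfloor(p-2)/(J+1)\rfloor-\rho$ and $\phi=0$. Choose $G\ge0$ so that the dimension is exactly $p$. For large $p$ we have $K\ge\rho$ and, by (7),
$$
L\ge\frac{(1-\epsilon)p}{J+1}\ge\frac{(1-\epsilon)^2p}{\theta T}.
$$
Consequently $\kappa K\le(1-\epsilon)L$.

*Step 4: most ticks are deep.* Let $N$ count the ticks $t-jm$ with $\rho\le j\le K-\rho$. This count is independent of the event that $t$ is a tick, and $EN\le(1-\epsilon)L$. Tick indicators at least $\rho m$ apart are independent, so $\operatorname{var}N\le2\rho L$.

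A tick at $t$ is deep if $N\le L-\rho$. For large $p$, Chebyshev's inequality gives
$$
P(N>L-\rho)\le\frac{2\rho L}{(\epsilon L-\rho)^2}\le\epsilon.
$$
Hence $\lambda\ge(1-\epsilon)\kappa$.

By Lemma 1, the series belongs to $\mathcal P(m,p)$. Since $Km\ge k+1$, any $k+1$ consecutive observations are independent, and $\Gamma_k^{(2)}=0$. By Lemma 1(c), (7) and (6),
$$
v(\mathbf e_1)\ge\lambda T\delta^2\ge(1-\epsilon)^5c\,\Psi(\theta)/\theta\ge(1-\epsilon)^6\Psi(c).\qquad∎
$$

### A.4. Proof of Proposition 1

For the upper bound, define $h_j$ as in Lemma 2, using differential entropy in nats, and let $h=\lim h_j$. Let $h_*$ be the entropy of $\sigma\zeta_0$. Then
$$
h_*\le h_j\le h_*+\tfrac p2\ln(1+\sigma^{-2}).
$$
In the block argument of Lemma 2, each observation in a gap has conditional entropy at least $h_*$ given all the others. Therefore $(k+m+1)h\ge(k+1)h_k+mh_*$, and
$$
h_k-h\le\frac{mp\ln(1+\sigma^{-2})}{2(k+m+1)}.
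$$

Let $|\alpha|_1\le1$, $V=\alpha^TY_0$ and $M_j=E(V|Y_{-1},\dots,Y_{-j})$. Given $U_0$, the variable $V$ is the sum of a variable in $[-1,1]$ and an independent centered normal variable with variance at most $\sigma^2$. By Hoeffding's lemma,
$$
E\{e^{z(V-M_k)}|U_0\}\le e^{z^2(1+\sigma^2)/2},\qquad z\in\mathbb R.
$$
For $j>k$, let $D_j$ be the relative entropy of the law of $Y_0$ given $j$ lags with respect to its law given $k$ lags. The variational inequality for relative entropy gives
$$
z(M_j-M_k)\le D_j+z^2(1+\sigma^2)/2.
$$
Optimize over $z$ and use $ED_j=h_k-h_j$. This gives $E(M_j-M_k)^2\le2(1+\sigma^2)(h_k-h)$. Letting $j\to\infty$, with $\alpha\in\ker\Gamma_k^{(2)}$, proves the bound.

For the converse, put $\beta=\min\{1/6,1/(16\sigma^2)\}$ and $r=\lfloor\beta(p-1)\rfloor$. A Hamming ball of radius $(p-1)/4$ in $\{-1,1\}^{p-1}$ has at most $2^{5(p-1)/6}$ points. Greedy selection therefore gives $2^r$ codewords at mutual Hamming distance at least $(p-1)/4$.

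Let $Y^0_t$ be Example 1 in dimension $r$. Let $X_t$ consist of $Y^0_{t,1}$ followed by the codeword assigned to $Y_t^0$. Any $m(r-1)$ consecutive observations from (4) are independent, so $\Gamma_k^{(2)}=0$ for $k<m(r-1)$.

By the Gaussian tail bound and a union bound, nearest neighbor decoding recovers $Y_t^0$ from $Y_t$ except with probability
$$
q\le2^re^{-(p-1)/(8\sigma^2)}\le e^{-(p-1)/(16\sigma^2)}.
$$
Decoding $r-1$ past observations thus predicts the fair sign $X_{t,1}$ with error probability at most $rq$. Hence $v(\mathbf e_1)\ge(1-2rq)^2$ for large $p$, and this tends to 1. Take $b=\beta/2$. ∎

### A.5. Proof of Theorem 2

**Lower bound.** Use Section 3.2 with $T=\rho=J=1$ and the identity code, so that $\delta=1$. Set
$$
L=\Big\lfloor\frac{p-3}3\Big\rfloor,\qquad G=p-3-2L,\qquad K=\Big\lceil\frac{4\log n}{Gm}\Big\rceil.
$$
For $p\ge6$ we have $G\ge L\ge p/8$. The clock is one bit, equal to 1 with probability $\kappa=\frac12\min(1,L/K)$, and $t$ is a tick when $c_{t-m}=1$. The dimension is $p$.

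By Markov's inequality,
$$
\lambda=\kappa\,P\{\mathrm{Bin}(K-1,\kappa)<L\}\ge\kappa/2.
$$
Either $K=1$ or $K\le8(\log n)/(Gm)$. In both cases,
$$
\lambda\ge2^{-11}\min(1,mp^2/\log n). \tag{8}
$$

The variables $c_t,g_t,a_t$ are independent of $\mathcal F_{t-1}$. The second bit of $Z_t$ is an $\mathcal F_{t-1}$-measurable bit plus either $x_{t+m}$ or $\eta_t$. Both of these are independent of $\mathcal F_{t-1}$, which determines the choice between them. Hence only the first coordinate is predictable. For every $\phi$, Lemma 1 gives $s=1$ and $v(\alpha)\ge\lambda\alpha_1^2$.

Now choose $\phi$ uniformly at random, and let $\bar P_1$ be the resulting mixture law of $Y_1,\dots,Y_n$. Let $P_0$ be the law obtained by replacing the $Z_t$ with iid uniform variables independent of everything else.

Two key windows $(g_{t-1},\dots,g_{t-Km})$ at different times coincide with probability $2^{-GKm}$. This holds even if they overlap, since each key in the later window must equal a specified earlier key.

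Condition on all clocks, keys and masks, and suppose that the $n$ key windows are distinct. Then $\phi$ is evaluated at distinct arguments, so $A_1,\dots,A_n$ are iid fair bits independent of the $x_t$. Consequently $Z_1,\dots,Z_n$ are iid uniform. The total variation distance therefore satisfies
$$
d_{TV}(\bar P_1,P_0)\le\binom n2 2^{-GKm}\le\frac1{2n^2}\le\frac18.
$$

Interchanging the first two coordinates gives a second family of series, with $s=1$ and $v(\alpha)\ge\lambda\alpha_2^2$. The interchange preserves $P_0$. The mixture $\bar P_2$ of the second family is thus also within $1/8$ of $P_0$.

For $i=1,2$, put $f_i(N)=1$ if $\dim N<p-1$. Otherwise put
$$
f_i(N)=\max\{\alpha_i^2:\alpha\in N,\ |\alpha|_1\le1\}.
$$
A subspace of dimension at least $p-1$ contains a vector in the span of $\mathbf e_1,\mathbf e_2$ with $|\alpha_1|+|\alpha_2|=1$. Hence $f_1+f_2\ge1/2$ for every $N$. For any procedure, it follows that $E_{P_0}f_i(\hat N)\ge1/4$ for some $i$.

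In the $i$th family, $\ell(\hat N)+1\{\hat s>1\}\ge\lambda f_i(\hat N)$. Since $0\le f_i\le1$, the average risk over that family is at least $\lambda(1/4-1/8)$. The lower bound follows from (8).

**Upper bound.** We first bound the distance kernel from below.

**Lemma 3.** If $\nu:\{-1,1\}^d\to\mathbb R$ sums to zero, then
$$
-\sum_{u,u'}\nu(u)\nu(u')|u-u'|\ge(\pi d)^{-1/2}\,2^{-d}\,|\nu|_1^2.
$$

*Proof.* With $d_H$ denoting Hamming distance,
$$
|u-u'|=2\sqrt{d_H(u,u')}=\pi^{-1/2}\int_0^\infty\big(1-e^{-z\,d_H(u,u')}\big)z^{-3/2}\,dz.
$$
The constant term contributes nothing to the quadratic form, because $\nu$ sums to zero. The matrix $(e^{-z\,d_H(u,u')})$ is the $d$th Kronecker power of a matrix with eigenvalues $1\pm e^{-z}$. Its least eigenvalue is $(1-e^{-z})^d$, which is nonnegative and is at least $1/2$ for $z\ge d$.

Integrating over $z\ge d$ gives the lower bound $(\pi d)^{-1/2}\sum_u\nu(u)^2$. The Cauchy–Schwarz inequality completes the proof. ∎

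The risk never exceeds 2, so we may assume $mp^2\le(\log n)/8$. Then $k\ge1$ and $n-k\ge n/2$. With $d=kp$, we also have
$$
m,p,k,d\le\log n,\qquad 2^d\le n^{1/8},\qquad 2^{d+p}\le n^{1/4}.
$$
Write $\Gamma=\Gamma_k^{(2)}$ and $\hat\Gamma=\hat\Gamma_k^{(2)}$.

Let $D$ be the $\ell_1$ distance between the empirical and true probability mass functions of $(Y_t,U_t)$. These pairs are $(k+m)$-dependent. The empirical frequency of a cell with probability $q$ therefore has variance at most $(2k+2m+1)q/(n-k)$. Summing standard deviations over the $2^{d+p}$ cells gives
$$
ED\le\Big\{\frac{2^{d+p}(2k+2m+1)}{n-k}\Big\}^{1/2}\le Cn^{-3/8}(\log n)^{1/2}.
$$

For $|\alpha|_1\le1$, let $\nu(u)=\operatorname{cov}(\alpha^TY_0,1\{U_0=u\})$, and let $\hat\nu$ be its empirical version. Then $\alpha^T\Gamma\alpha$ and $\alpha^T\hat\Gamma\alpha$ are the quadratic form of Lemma 3 evaluated at $\nu$ and $\hat\nu$. We have
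$$
|\nu|_1\le1,\qquad|\hat\nu|_1\le1,\qquad|\nu-\hat\nu|_1\le3D,\qquad|u-u'|\le2\sqrt d.
$$
Hence $|\alpha^T(\hat\Gamma-\Gamma)\alpha|\le12\sqrt d\,D$, and so $\|\hat\Gamma-\Gamma\|_2\le12p\sqrt d\,D$. By Markov's inequality, the event
$$
\|\hat\Gamma-\Gamma\|_2\le n^{-1/4} \tag{9}
$$
fails with probability at most $Cn^{-1/8}(\log n)^2$.

Assume (9). Since $v(\alpha)=0$ implies $\alpha\in\ker\Gamma$, Weyl's inequality gives $\hat s\le\operatorname{rank}\Gamma\le s$.

Let $\alpha\in\hat N$ with $|\alpha|_1\le1$. Then $\alpha^T\Gamma\alpha\le2n^{-1/4}$, and Lemma 3 gives $|\nu|_1\le Cn^{-1/16}(\log n)^{1/4}$. In the notation of Lemma 2,
$$
\operatorname{var}M_k\le2E|M_k-EM_k|=2|\nu|_1.
$$
By Lemma 2 and $k+1\ge(\log n)/(8p)$,
$$
v(\alpha)=\operatorname{var}M_k+E(M-M_k)^2\le Cn^{-1/16}(\log n)^{1/4}+(16\ln2)\frac{mp^2}{\log n}.
$$
The first term and the failure probability of (9) are both at most $C/\log n$. This proves the upper bound. ∎
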